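# A Sharp Information Threshold for Multi-Armed Testing by Betting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential tests of a global null in which each round reveals the outcome of one arm, picked by the statistician. Sandoval, Waudby-Smith and Jordan constructed an $e$-process that almost surely grows as fast as any competing betting strategy, provided the outcomes are i.i.d. over time and the bets are bounded. We determine how much serial dependence this kind of optimality tolerates. Let $I_n$ be the mutual information between the whole past and the next $n$ rounds. We show that one test supermartingale is almost surely log-optimal under every stationary ergodic alternative with $\liminf_n I_n/\log n<1$, assuming only a logarithmic moment. Its competitors may know the alternative, and may be shown the history of all arms on any fixed set of times of density zero. The constant $1$ is sharp: for each $\delta>0$ there is an alternative with $\limsup_n I_n/\log n\le1+\delta$ under which no strategy is log-optimal. Against competitors that see the full history in every round, our process is log-optimal whenever any strategy is, which includes the i.i.d. case. We also obtain first-order optimal rejection times.

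## 1 Introduction

Imagine a trial that compares several versions of a treatment with a control, one participant at a time, in order to learn whether any version works. Participants who arrive in the same week share a season, a referral pattern and a hospital staff. Their outcomes are therefore dependent, and the most informative version can change as the trial runs. Each pull of an arm now has two uses: it supplies evidence, and it indicates which arm to pull and how to bet next.

Sandoval, Waudby-Smith and Jordan [1] treat this problem for i.i.d. outcomes and bounded bets. Their main theorem gives an $e$-process whose growth rate is, with probability one, at least that of every competitor. With a single arm, independence is unnecessary for such a statement, and ergodicity is enough [2, 3]. We show that with several arms there is a threshold. Log-optimality survives if the past carries at most $\theta\log n$ nats about the next $n$ rounds for some $\theta<1$, and it can be impossible for any $\theta>1$. The paper is organized as follows.

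1. Section 2 describes the protocol, the comparator classes, our measure of dependence and earlier work.
2. Section 3 gives the algorithm, the main result (Theorem 3.3) and its sharpness (Theorem 3.4).
3. Section 4 gives matching first-order bounds on the time to rejection.
4. Section 5 isolates the central step: below the threshold, knowing the entire past of all arms does not raise the growth rate.
5. Section 6 treats trials with hidden regimes or long memory.

**Notation.** Logarithms are natural. Outcomes lie in a standard Borel space $\mathcal Y$, and $Y_n=(Y_n(a))_{a\in\mathcal A}$ lists the outcomes of the $K=|\mathcal A|<\infty$ arms in round $n$. Stationary processes are indexed by $\mathbb Z$, and $T$ is the shift, so $Y_n\circ T=Y_{n+1}$. We write $Y_{\le t}=(Y_i)_{i\le t}$ and $Y_{s:t}=(Y_s,\dots,Y_t)$. Unless indicated otherwise, $\mathbb P$ and $\mathbb E$ refer to the alternative $\mathsf Q$ together with any independent randomization.

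## 2 Preliminaries

### 2.1 Betting under multi-armed data collection

Fix measurable maps $\mathbf e(a,\cdot):\mathcal Y\to[0,\infty)^{d+1}$ and put $\mathbf E_n(a)=\mathbf e(a,Y_n(a))$. We assume that some portfolio $\tilde\lambda$ in the simplex $\triangle_d$, called *cash*, satisfies $\tilde\lambda^\top\mathbf e\equiv1$. As noted in [1], this can be arranged by appending a constant coordinate.

A *strategy* selects an arm $A_n$ and a portfolio $\lambda_n\in\triangle_d$ as measurable functions of $Y_1(A_1),\dots,Y_{n-1}(A_{n-1})$ and of a random seed $\xi$ independent of $Y$. Its log-increments and wealth are
$$X_n=\log\big(\lambda_n^\top\mathbf E_n(A_n)\big),\qquad W_n=\exp(X_1+\dots+X_n).$$

The global null $\mathcal P$ consists of the laws under which, for all $n$ and $a$, every coordinate of $\mathbf E_n(a)$ has conditional mean at most one given $Y_{1:n-1}$. It contains the i.i.d. null of [1]. Every wealth process is a test $\mathcal P$-supermartingale. By Ville's inequality, rejecting at $\tau_\alpha=\inf\{n:W_n\ge1/\alpha\}$ has level $\alpha$.

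Let $D_n=\log\max_{a,j}E_n^{(j)}(a)$. Then $D_n\ge0$ and $X_n\le D_n$. The following assumption is in force throughout.

**Assumption 1.** The alternative $\mathsf Q$ is stationary and ergodic, and $\mathbb ED_1<\infty$.

For i.i.d. outcomes, the moment condition says exactly that the optimal growth rate is finite, as one sees from the uniform portfolio.

We use two modifications of a strategy, neither of which changes the arms it pulls.

- *Shrinking by $\varepsilon$* replaces $\lambda_n$ by $e^{-\varepsilon}\lambda_n+(1-e^{-\varepsilon})\tilde\lambda$. Each log-increment drops by at most $\varepsilon$ and is afterwards at least $\log(1-e^{-\varepsilon})$.
- *Averaging with cash* replaces $\lambda_n$ by $(W_{n-1}\lambda_n+\tilde\lambda)/(W_{n-1}+1)$. The new wealth is $(1+W_n)/2$.

### 2.2 Comparator classes and log-optimality

Let $\mathcal D\subseteq\mathbb N$ be deterministic. A *$\mathcal D$-oracle* plays like a strategy, except that after each round $t\in\mathcal D$ it is shown all of $Y_{1:t}$. We write
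$$\mathcal W_0\subseteq\mathcal W_{\rm sparse}\subseteq\mathcal W_{\rm all}$$
for the wealth processes obtained with $\mathcal D=\varnothing$, with any $\mathcal D$ of density zero, and with $\mathcal D=\mathbb N$. Members of all three classes may be designed with knowledge of $\mathsf Q$.

**Definition 2.1 (after [1, Definition 3.1]).** A process $W$ *dominates* $\widetilde W$ if almost surely, for every $\varepsilon>0$, $\widetilde W_n\le e^{\varepsilon n}W_n$ for all large $n$. A process $W\in\mathcal W_0$ is *log-optimal against* $\mathcal W$ if it dominates each $\widetilde W\in\mathcal W$.

For positive processes, domination means $\liminf_n n^{-1}\log(W_n/\widetilde W_n)\ge0$ almost surely.

Theorem 3.7 of [1] assumes that $\mathsf Q$ is i.i.d. and that the $e$-values are bounded by a known constant. It states that the algorithm SPRUCE is log-optimal against oracles that see the full history, with growth rate $\max_{a,\lambda}\mathbb E\log(\lambda^\top\mathbf E_1(a))$. Under dependence, such oracles can be out of reach for a simple reason.

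**Example 2.2.** Let $Y_n(2)$ be independent fair bits, let $Y_{n+1}(1)=Y_n(1)+Y_n(2)\bmod2$ be stationary, and let $\mathbf e(a,y)=(2-2y,2y)$. An $\mathbb N$-oracle doubles its wealth in every round after the first. A strategy sees only independent fair bits, because reading $Y_n(1)$ hides $Y_n(2)$. Its wealth is thus a mean-one martingale.

So even a four-state Markov chain can rule out log-optimality against $\mathcal W_{\rm all}$. We will match that class whenever this is possible, and use $\mathcal W_{\rm sparse}$ as the benchmark in general.

### 2.3 Predictive information

Let $\mu_n$ be the joint law of $(Y_{\le0},Y_{1:n})$, and let $\nu_n$ be the product of its two marginals. The *predictive information*, a term due to Bialek, Nemenman and Tishby [4], is
$$I_n=I(Y_{\le0};Y_{1:n})=\mathrm{KL}(\mu_n\|\nu_n).$$
The i.i.d. case is $I_n\equiv0$. We say that *past and future are nonsingular* if $\mu_\infty$ and $\nu_\infty$ are not mutually singular.

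**Remark 2.3 (On related work in sequential testing).** Ram and Ramdas [5] identify the optimal growth rate against an arbitrary composite null for one i.i.d. stream. Degenne and Serré [6] find the optimal constant when one of $K$ streams is chosen in each round. Their nulls are more general than ours, but their observations are independent, and in that setting fixed designs are as good as adaptive ones. Sethi et al. [7] obtain optimal tests for one stream of Markovian data.

**Remark 2.4 (On related work on pathwise optimality).** The case $K=1$ is due to Algoet and Cover [2] and Algoet [3]. Van Handel [8] studies when pathwise optimal decisions exist, and when they do not, under partial information. In his model the decisions do not affect what is observed. Venel and Ziliotto [9, 10] study pathwise criteria for finite partially observed decision processes with known dynamics.

**Remark 2.5 (On related work on restless bandits).** Ortner et al. [11] bound the regret against the best policy for independent finite Markov arms, and ask about stationary ergodic rewards. Grünewälder and Khaleghi [12] approximate the best policy under $\varphi$-mixing. The benchmark in these works is an optimal mean reward. Definition 2.1 asks for more, since it must also exclude competitors that exceed the optimal mean at infinitely many horizons. Our threshold concerns this extra requirement.

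## 3 Multi-Armed Log-Optimality under Dependence

### 3.1 Two growth rates

Call a strategy *informed* if it may also use $Y_{\le0}$. From round $1$ on, it still sees only the arm that it pulls. Let $V_m$ and $\overline V_m$ be the suprema of $\mathbb E\log W_m$ over strategies and over informed strategies, respectively. Define
$$G=\sup_m\frac{V_m}{m},\qquad\overline G=\inf_m\frac{\overline V_m}{m}.$$
Both lie in $[0,\mathbb ED_1]$. The informed values bound all competitors pathwise.

**Proposition 3.1 (Ceilings).** Almost surely, $\limsup_n n^{-1}\log\widetilde W_n$ is at most $\overline G$ if $\widetilde W\in\mathcal W_{\rm sparse}$, and at most $\overline V_1$ if $\widetilde W\in\mathcal W_{\rm all}$.

The proof is in Appendix A.1. Two tasks remain: to attain $G$ without knowing $\mathsf Q$, and to show that $\overline G\le G$. The second is the main difficulty.

### 3.2 Achieving log-optimality via LARCH

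For the first task we run an adversarial bandit algorithm on batches of rounds. This device is standard (see, e.g., [13]), and we claim no novelty for it.

Write $R^\sigma$ for the final log-wealth of a deterministic $m$-round strategy $\sigma$, viewed as a function of $Y_{1:m}$. Lemma B.1 provides countable families $\mathcal S_m$, not depending on $\mathsf Q$, such that $V_m=\sup_{\sigma\in\mathcal S_m}\mathbb ER^\sigma$. Each member has log-increments bounded below.

List $\bigcup_m\mathcal S_m$ as $\sigma_1,\sigma_2,\dots$ so that every member occurs infinitely often, and so that $\sigma_j$ has horizon $m_j\le j$ and log-increments at least $-j$. The one-round cash strategy serves as $\sigma_1$ and as padding. Put
$$f_j=\min\{R^{\sigma_j}/m_j,\ j\}\in[-j,j],\qquad g_j=\mathbb Ef_j .$$
By monotone convergence, $\sup_jg_j=G$.

We use the following guarantee for Exp3.P [14; 15, Theorem 3.2]. Suppose it is tuned for $J\ge2$ actions, $N$ steps and confidence $\delta$. For every fixed table of rewards in $[0,1]$, with probability at least $1-\delta$, its total reward is at least that of the best action minus $5.15\sqrt{NJ\log(J/\delta)}$.

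> **Algorithm 1: Library of Adaptive Rules Chosen by Hedging (LARCH).**
>
> Epoch $r=2,3,\dots$ consists of $2^r$ batches of $2^r$ rounds each. Its actions are the pairs $(j,s)$ with $j\le r$ and $0\le s<m_j$. At the start of the epoch, restart Exp3.P with $2^r$ steps and confidence $2^{-r}e^{-r^2}$. For the batch of rounds $v+1,\dots,v+2^r$:
>
> 1. Draw $(j,s)$ from Exp3.P.
> 2. For each $t\in\{v+s,\,v+s+m_j,\,\dots\}$ with $t+m_j\le v+2^r$, run $\sigma_j$ afresh on rounds $t+1,\dots,t+m_j$. Hold cash in the other rounds.
> 3. Report the score $\sum_tm_j\,f_j\circ T^t$ to Exp3.P, rescaled from $[-r2^r,r2^r]$ to $[0,1]$.

The score can be computed from the batch's observations, and it is at most the log-wealth gained in the batch.

**Proposition 3.2.** Let $W$ be the wealth of LARCH. For every $j$ there is $C_j$ such that, for all $n$,
$$\mathbb P\Big(\log W_n<\sum_{t=0}^{n-1}f_j\circ T^t-C_jn^{4/5}\Big)\le C_jn^{-2}.\tag{1}$$
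Consequently $\liminf_n n^{-1}\log W_n\ge G$ almost surely.

The proof is in Appendix A.2. We can now state the main result.

**Theorem 3.3 (Log-optimality below the threshold).** Let $W$ be the test $\mathcal P$-supermartingale produced by LARCH, and let $\mathsf Q$ satisfy Assumption 1.

(i) Suppose that
$$\liminf_{n\to\infty}\frac{I_n}{\log n}<1,$$
or that past and future are nonsingular. Then $W$ is log-optimal against $\mathcal W_{\rm sparse}$. More precisely, for every $\widetilde W\in\mathcal W_{\rm sparse}$,
$$\limsup_{n\to\infty}\frac1n\log\widetilde W_n\ \le\ G\ =\ \lim_{n\to\infty}\frac1n\log W_n\qquad\text{almost surely.}$$

(ii) Let $\mathcal W$ be $\mathcal W_{\rm all}$ or $\mathcal W_{\rm sparse}$. If some strategy, possibly designed for $\mathsf Q$, is log-optimal against $\mathcal W$, then so is $W$.

(iii) If $\mathsf Q$ is i.i.d., then $W$ is log-optimal against $\mathcal W_{\rm all}$, and $G=\max_{a,\lambda}\mathbb E\log(\lambda^\top\mathbf E_1(a))$.

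The proof is in Appendix A.3. Part (iii) is the conclusion of [1, Theorem 3.7] without boundedness. Part (ii) extends log-optimality against the same oracles to every alternative satisfying Assumption 1 for which it is attainable at all, in the spirit of Hanneke's optimistically universal learning [16]. Part (i) needs neither a mixing rate nor a Markov structure, and it allows the past and the infinite future to share infinitely much information.

### 3.3 Sharpness of the threshold

**Theorem 3.4 (The constant 1 cannot be raised).** Consider one-sided mean testing with four arms, $\mathcal Y=[0,1]$ and $\mathbf e(a,y)=(1,2y)$. For every $\delta>0$ there is a stationary ergodic $\mathsf Q$, with an arm of mean greater than $1/2$, such that
$$\limsup_{n\to\infty}\frac{I_n}{\log n}\le1+\delta$$
and no strategy is log-optimal even against $\mathcal W_0$. The strong mixing coefficients of $\mathsf Q$ decay geometrically.

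The proof is in Appendix A.4. In the construction, a hidden key determines which arm is profitable, and one wrong pull erases everything the player knows about the key. Staying on the profitable arm for $n$ rounds takes about $(1+\delta)\log n$ nats of key, which is slightly too much to guess. A competitor can instead enter costly lotteries for the key, and it wins at infinitely many time scales.

## 4 Analyzing the Time to Rejection

The strong mixing coefficient $\mathrm{mix}(k)$ is the supremum of $|\mathbb P(F\cap F')-\mathbb P(F)\mathbb P(F')|$ over $F\in\sigma(Y_{\le0})$ and $F'\in\sigma(Y_i:i\ge k)$.

**Theorem 4.1.** Suppose that $G>0$, and let $\tau_\alpha$ be the rejection time of LARCH.

(i) The rejection times $\tilde\tau_\alpha$ of any strategies, which may depend on $\mathsf Q$ and $\alpha$, satisfy
$$\liminf_{\alpha\to0^+}\frac{\mathbb E\tilde\tau_\alpha}{\log(1/\alpha)}\ge\frac1G .$$

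(ii) Under either hypothesis of Theorem 3.3(i), $\tau_\alpha/\log(1/\alpha)\to1/G$ almost surely.

(iii) If $\sum_k\mathrm{mix}(k)<\infty$, then $\mathbb E\tau_\alpha/\log(1/\alpha)\to1/G$.

The proof is in Appendix A.5. For i.i.d. outcomes, part (iii) gives the limit in [1, Theorem 4.2] without boundedness. It also applies to the alternatives of Theorem 3.4. The two optimality criteria of [1] therefore separate under dependence: the expected rejection time can be optimal when log-optimality is impossible.

## 5 Proof Ingredients for the Threshold

To prove $\overline G\le G$, we let an uninformed player invent a past, act as an informed player would with that past, and give up when the results disappoint. Two lemmas make this work.

The first bounds what can be earned by part-time play. An *intermittent strategy* may pass in any round, on the basis of its seed and earlier observations. When it passes, it observes nothing and its wealth is unchanged.

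**Lemma 5.1 (A Wald-type inequality).** For every $\varepsilon>0$ there is $C_\varepsilon$ with the following property. If an intermittent strategy plays on a random set $B\subseteq\{1,\dots,n\}$ made up of $N$ maximal intervals, then
$$\mathbb E\log W_n\le G\,\mathbb E|B|+\varepsilon n+C_\varepsilon(1+\mathbb EN).$$

The second says that an informed player can stay above a line whose intercept does not depend on the horizon.

**Lemma 5.2 (Growth from the first round).** Let $0\le\rho<\overline G$ and $\delta>0$. There is $C$ such that, for every $n$, some deterministic informed strategy has log-increments at least $-C$ on all inputs and satisfies
$$\mathbb P\big(\log W_k\ge\rho k-C\text{ for all }k\le n\big)\ge1-\delta .$$

A guess can thus be abandoned as soon as it falls below the line. Relative to the rate $\rho$, a wrong guess costs only a constant, however long it takes to be exposed. A right guess pays for $n$ rounds. As in the covering arguments of information theory [17], one expects to need about $e^{I_n}$ guesses, which suggests the threshold $I_n\approx\log n$. The precise statement uses the overlap
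$$\Lambda_n(c)=\inf_F\{\mu_n(F)+c\,\nu_n(F^{\mathsf c})\},$$
where the infimum is over measurable sets.

**Theorem 5.3 (The past can be guessed).** If $\limsup_n\Lambda_n(c_n)>0$ for some positive sequence $c_n=o(n)$, then $\overline G=G$.

The three results are proved in Appendices A.6–A.8.

## 6 Testing for a Treatment Effect under Serial Dependence

We return to the trial of Section 1, with the design of [1, Section 6]. Participant $n$ has potential outcomes $U_n(0),\dots,U_n(K)\in[0,1]$. An independent coin $Z_n\sim\mathrm{Bernoulli}(\pi)$, with $0<\pi<1$, decides between the chosen treatment and the control. Take the rescaled Horvitz–Thompson estimates
$$Y_n(a)=\pi+(1-\pi)Z_nU_n(a)-\pi(1-Z_n)U_n(0)\in[0,1],$$
and let $\mathbf e(a,y)=(1,y/\pi)$. The test is valid whenever every $U_n(a)-U_n(0)$ has nonpositive conditional mean given the earlier participants.

**Corollary 6.1.** Let $U_n$ be a fixed function of a hidden state $S_n$ and of i.i.d. noise independent of $S$. Suppose that $S$ is one of the following:

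(a) a stationary irreducible Markov chain on a countable set;

(b) a vector of $p$ independent Gaussian ARFIMA$(0,d_i,0)$ processes with $0<d_i<1/2$ and $\sum_id_i^2<2$. The last condition is automatic for $p\le8$.

Then LARCH is log-optimal against $\mathcal W_{\rm sparse}$.

*Proof.* In both cases $Y$ is a factor of the product of an ergodic process and an i.i.d. process, so it is ergodic.

In case (a), past and future are independent given $S_0=s$. Both $\mu_\infty$ and $\nu_\infty$ dominate $\mathbb P(S_0=s)^2$ times this conditional product law, so they are not singular.

In case (b), consider one coordinate of $S$, with parameter $d_i$. Let $v_k$ be its prediction variance given $k$ past values. Its partial autocorrelation at lag $l$ is $d_i/(l-d_i)$ [18], so
$$\log\frac{v_k}{v_\infty}=-\sum_{l>k}\log\Big(1-\frac{d_i^2}{(l-d_i)^2}\Big)\sim\frac{d_i^2}{k}.$$
Its predictive information is $\frac12\sum_{k<n}\log(v_k/v_\infty)\sim\frac12d_i^2\log n$. Independence and data processing give $\limsup_n I_n/\log n\le\frac12\sum_id_i^2<1$. In both cases Theorem 3.3(i) applies. ∎

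## 7 Conclusions

Multi-armed log-optimality requires neither independence nor bounded bets. It holds whenever $\liminf_n I_n/\log n<1$, and no larger constant would do. The boundary value $1$ remains open. LARCH is randomized, and we claim for it neither the computational economy of SPRUCE nor its logarithmic allocation regret on i.i.d. data. Finding practical libraries for specific models of dependence is a natural next problem.

## References

1. R. J. Sandoval, I. Waudby-Smith and M. I. Jordan. Multi-armed sequential hypothesis testing by betting. arXiv:2603.17925, 2026.
2. P. Algoet and T. Cover. Asymptotic optimality and asymptotic equipartition properties of log-optimum investment. *Ann. Probab.* 16, 1988.
3. P. Algoet. Universal schemes for prediction, gambling and portfolio selection. *Ann. Probab.* 20, 1992.
4. W. Bialek, I. Nemenman and N. Tishby. Predictability, complexity, and learning. *Neural Comput.* 13, 2001.
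5. A. Ram and A. Ramdas. The optimal betting wealth growth rate. arXiv:2604.25280, 2026.
6. R. Degenne and G. Serré. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673, 2026.
7. A. Sethi, K. S. Sagar, S. Agrawal, D. Basu and P. N. Karthik. Asymptotically optimal sequential testing with Markovian data. arXiv:2602.17587, 2026.
8. R. van Handel. Ergodicity, decisions, and partial information. arXiv:1208.3213, 2012.
9. X. Venel and B. Ziliotto. Strong uniform value in gambling houses and partially observable Markov decision processes. *SIAM J. Control Optim.* 54, 2016.
10. X. Venel and B. Ziliotto. History-dependent evaluations in partially observable Markov decision process. *SIAM J. Control Optim.* 59, 2021.
11. R. Ortner, D. Ryabko, P. Auer and R. Munos. Regret bounds for restless Markov bandits. arXiv:1209.2693, 2012.
12. S. Grünewälder and A. Khaleghi. Approximations of the restless bandit problem. *J. Mach. Learn. Res.* 20, 2019.
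13. R. Arora, O. Dekel and A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. *ICML*, 2012.
14. P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32, 2002.
15. S. Bubeck and N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Found. Trends Mach. Learn.* 5, 2012.
16. S. Hanneke. Learning whenever learning is possible: universal learning under general stochastic processes. *J. Mach. Learn. Res.* 22, 2021.
17. A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inform. Theory* 21, 1975.
18. J. Hosking. Fractional differencing. *Biometrika* 68, 1981.
19. A. Shamir. How to share a secret. *Commun. ACM* 22, 1979.
20. E. Rio. A maximal inequality and dependent Marcinkiewicz–Zygmund strong laws. *Ann. Probab.* 23, 1995.
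21. Y. Katznelson and B. Weiss. A simple proof of some ergodic theorems. *Israel J. Math.* 42, 1982.

## Appendix A. Proofs of the Main Results

### A.1 Proof of Proposition 3.1

Consider a $\mathcal D$-oracle with $X_i\ge-c$, and allow it to use $Y_{\le0}$ as well. Fix $m$ and $h\ge c$, and put
$$X_i'=\min(X_i,h),\qquad Z_t=X'_{t+1}+\dots+X'_{t+m},\qquad M_t=Z_t-\mathbb E[Z_t\mid\xi,Y_{\le t}].$$
If $\mathcal D$ misses $\{t+1,\dots,t+m-1\}$, Lemma B.2 gives $\mathbb E[Z_t\mid\xi,Y_{\le t}]\le u_m\circ T^t$, where $u_m\ge0$ has mean $\overline V_m$. For any other $t$, this conditional expectation is at most $mh$.

We have $X_i\le X_i'+(D_i-h)^+$. For $n\ge m$, the sums $\sum_{t<n}Z_t$ and $m\sum_{i\le n}X_i'$ differ by at most $m^2h$. Hence
$$\sum_{i=1}^nX_i\le\frac1m\sum_{t=0}^{n-1}\big(u_m\circ T^t+M_t\big)+\sum_{i=1}^n(D_i-h)^++mh+(m-1)h\,\big|\mathcal D\cap[1,n+m]\big|.\tag{2}$$

Along each residue class modulo $m$, the $M_t$ are martingale differences bounded by $2mh$. Thus $\sum_{t<n}M_t=o(n)$ almost surely, and $\mathbb E|\sum_{t<n}M_t|\le2m^2h\sqrt n$.

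The last term of (2) is $o(n)$ if $\mathcal D$ has density zero or if $m=1$. In either case Birkhoff's theorem gives, almost surely,
$$\limsup_n\frac1n\sum_{i\le n}X_i\le\frac{\overline V_m}m+\mathbb E(D_1-h)^+ .$$
Let $h\to\infty$, and in the first case minimize over $m$. For an oracle whose increments are not bounded below, apply this after shrinking by $\varepsilon$, and let $\varepsilon\to0$. ∎

We record a uniform consequence of (2). For all $\varepsilon,c>0$ there is $w$ such that every informed strategy with $X_i\ge-c$ satisfies
$$\mathbb E\Big(\sum_{i=t+1}^{t+w}(X_i-\overline G)\Big)^+\le\varepsilon w\qquad\text{for all }t\ge0.\tag{3}$$
For $t=0$, use (2) with $\mathcal D=\varnothing$. Choose $m$ with $\overline V_m/m\le\overline G+\varepsilon/3$, then $h\ge c$ with $\mathbb E(D_1-h)^+\le\varepsilon/3$. Finally choose $w$ large, using the $L^1$ ergodic theorem for $u_m$ and the bound on $\mathbb E|\sum M_t|$. None of these choices depends on the strategy. The case $t>0$ follows by stationarity, because the play after round $t$ is an informed strategy for the shifted process.

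### A.2 Proof of Proposition 3.2

Condition on $Y$, so that the scores of all actions form a fixed table. In epoch $r$, for each $k\le2^r$, apply the Exp3.P guarantee to the table in which all scores after batch $k$ are replaced by zero. This replacement does not affect the first $k$ choices. By a union bound, with probability at least $1-e^{-r^2}$, the regret in score over every initial segment of the epoch is $O(r^32^{3r/2})$.

Let $r\ge j$. On the batch following round $v$, the average over $s$ of the scores of the actions $(j,s)$ is $\sum_{t=v}^{v+2^r-m_j}f_j\circ T^t$. This is within $j^2$ of $\sum_{t=v}^{v+2^r-1}f_j\circ T^t$. Over any initial segment of the epoch, the best action scores at least as much as this average.

Let round $n$ lie in epoch $r_n$, so that $4^{r_n}\asymp n$, and assume $r_n\ge2j$. Set aside the epochs $r\le r_n/2$ and the unfinished batch. They contain $O(\sqrt n)$ rounds, and in each of these $X_i\ge-r_n$ and $|f_j|\le j$. Summing the regret bounds of the other epochs gives
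$$\log W_n\ge\sum_{t<n}f_j\circ T^t-O_j\big(n^{3/4}\log^3n\big),$$
except with probability at most $\sum_{r>r_n/2}e^{-r^2}=O(n^{-2})$. This proves (1), after enlarging $C_j$ to cover small $n$.

By the Borel–Cantelli lemma and Birkhoff's theorem, $\liminf_n n^{-1}\log W_n\ge g_j$ almost surely. Take the supremum over $j$. ∎

In particular, Propositions 3.1 and 3.2 give $G\le\overline G$.

### A.3 Proof of Theorem 3.3

**Part (i).** By Propositions 3.1 and 3.2 and Theorem 5.3, it suffices to check the overlap condition.

If past and future are nonsingular, then $\Lambda_n(1)\ge1-\|\mu_\infty-\nu_\infty\|_{\rm TV}>0$ for all $n$.

If $\liminf_n I_n/\log n<1$, choose $0<\theta<\theta'<1$ with $I_n\le\theta\log n$ for infinitely many $n$, and put $c_n=n^{\theta'}$. Consider a set $F$ with $c_n\nu_n(F^{\mathsf c})<1$. Data processing gives
$$I_n\ge\mu_n(F^{\mathsf c})\log\frac1{\nu_n(F^{\mathsf c})}-\log2\ge\mu_n(F^{\mathsf c})\log c_n-\log2 .$$
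Every other set $F$ contributes at least $1$ to the infimum defining $\Lambda_n(c_n)$. Therefore $\Lambda_n(c_n)\ge1-(I_n+\log2)/\log c_n$, and $\limsup_n\Lambda_n(c_n)\ge1-\theta/\theta'>0$.

**Part (ii).** Suppose some strategy is log-optimal against $\mathcal W_{\rm all}$. By Lemma B.2, there is a one-round informed strategy that uses only finitely many past rounds, say $\ell$, and has value at least $\overline V_1-\varepsilon$. An $\mathbb N$-oracle can hold cash for $\ell$ rounds and then apply it in every round. This gives $\mathbb E\log\widetilde W_n\ge(n-\ell)(\overline V_1-\varepsilon)$. Lemma B.4 then yields $\overline V_1\le G$, and Propositions 3.1 and 3.2 show that $W$ is log-optimal against $\mathcal W_{\rm all}$.

Now suppose some strategy is log-optimal against $\mathcal W_{\rm sparse}$. For each $m$, take an informed $m$-round strategy that uses $\ell_m<\infty$ past rounds and has value at least $m\overline G-1$. After $\ell_1$ rounds of cash, divide time into blocks whose lengths increase from $1$ to infinity. Let them increase so slowly that each block of length $m$ is preceded by at least $\ell_m$ rounds.

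The set $\mathcal D$ of block boundaries has density zero, and a $\mathcal D$-oracle can run the chosen strategy on each block. Along $n\in\mathcal D$ it has $\mathbb E\log\widetilde W_n\ge n\overline G-o(n)$. Lemma B.4 yields $\overline G\le G$, and we conclude as before.

**Part (iii).** By independence, $\overline V_1=V_1=\max_{a,\lambda}\mathbb E\log(\lambda^\top\mathbf E_1(a))$. Since $V_1\le G\le\overline G\le\overline V_1$, all four numbers agree. Apply Propositions 3.1 and 3.2. ∎

### A.4 Proof of Theorem 3.4

**The alternative.** Choose $\gamma\in(1,2)$ with $\log2/\log\gamma\le1+\delta$, and put $c=(\gamma-1)^2/\gamma<1$. Label the arms $0,1,2,3$. Bit sequences are added coordinatewise modulo $2$. For $n\in\mathbb Z$, draw the following independently:

- a *key* $\kappa_n$, uniform on $\{0,1\}^{\mathbb N}$;
- *pads* $\eta^2_{n,u}$ and $\eta^3_{n,u}$ for all $u>n$, each uniform on $\{0,1\}^{\mathbb N}$;
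- an index $J_n\ge1$ with $\mathbb P(J_n>j)=\gamma^{-j}$ for $j\ge0$;
- a length $L_n\ge1$ with $\mathbb P(L_n=\ell)=c\,\ell\gamma^{-\ell}$.

Call this collection $\omega_n$. The *live arm* in round $n$ is $b_n=\kappa_{n-1}(J_{n-1})\in\{0,1\}$. The *ciphertext* of round $n$ consists of the first $L_n$ coordinates of
$$\kappa_n+\eta^2_{n-L_n,\,n}+\sum_{n-L_n<i<n}\eta^3_{i,n}.$$
This is an additive form of secret sharing [19]. The arms carry the following messages.

| Arm | Message in round $n$ |
|---|---|
| $b_n$ | $J_n$ and $\kappa_n+\kappa_{n-1}$ |
| $1-b_n$ | $J_n$ |
| $2$ | $J_n$, $L_n$, the ciphertext, and $(\eta^2_{n,n+k})_{k\ge1}$ |
| $3$ | $J_n$ and $(\eta^3_{n,n+k})_{k\ge1}$ |

The outcome $Y_n(a)$ encodes the message by a fixed Borel injection. Its range lies in $(3/4,1)$ for the live arm and in $(1/4,1/2)$ for the others. In particular, arms $0$ and $1$ have mean greater than $1/2$.

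The process $Y$ is a factor of the i.i.d. sequence $(\omega_n)$, so it is stationary and ergodic. For $k\ge2$, replacing $\omega_{\le0}$ by an independent copy leaves $(Y_i)_{i\ge k}$ unchanged unless $L_i\ge i$ for some $i\ge k$. That event has geometrically small probability, so $\mathrm{mix}(k)$ decays geometrically.

**Step 1: the predictive information.** Let $\Xi$ collect $\kappa_i+\kappa_{i-1}$, $J_i$, $L_i$ and all pads issued in round $i$, for $1\le i\le n$. Then $\Xi$ is independent of $\omega_{\le0}$. Put $H_n=\max_{1\le i\le n}\max(J_i,L_i)$. Given $\Xi$, the outcomes $Y_{1:n}$ are determined by

- the bit $b_1$,
- the first $H_n$ bits of $\kappa_0$, and
- for each $1\le i\le n$ with $L_i\ge i$, the first $L_i$ bits of the sum of those pads in the $i$th ciphertext that were issued in rounds $\le0$.

Since $Y_{\le0}$ is a function of $\omega_{\le0}$,
$$I_n\le I(\omega_{\le0};Y_{1:n}\mid\Xi)\le\big(1+\mathbb EH_n+\mathbb EL_1^2\big)\log2 .$$
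For $1<\beta<\gamma$, Jensen's inequality gives $\beta^{\mathbb EH_n}\le n\,\mathbb E(\beta^{J_1}+\beta^{L_1})=O(n)$. Letting $\beta\uparrow\gamma$ yields $\limsup_n I_n/\log n\le\log2/\log\gamma\le1+\delta$.

**Step 2: what a strategy knows about the key.** Fix a strategy. Call round $n$ a *hit* if $A_n=b_n$, and a *miss* otherwise. Put $\ell_n=\ell$ if $1\le\ell<n$ and $(A_{n-\ell},\dots,A_n)=(2,3,\dots,3,2)$, with $\ell-1$ threes. Put $\ell_n=0$ if there is no such $\ell$. Define $S_0=\varnothing$ and
$$S_n=\begin{cases}S_{n-1}\cup\{J_{n-1}\}&\text{if round $n$ is a hit},\\ \{1,\dots,L_n\}&\text{if }\ell_n=L_n,\\ \varnothing&\text{otherwise.}\end{cases}$$
Let $\mathcal F_n$ be generated by the seed, the first $n$ observations, $J_0,\dots,J_n$ and $L_1,\dots,L_n$. Then $S_n$ and $A_{n+1}$ are $\mathcal F_n$-measurable. We claim that
$$\mathbb P(\kappa_n(j)=1\mid\mathcal F_n)=\tfrac12\quad\text{on }\{j\notin S_n\}.\tag{4}$$

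Partition $\{j\notin S_n\}$ into countably many events $\Gamma\in\mathcal F_n$ by fixing $A_{1:n}$, $J_{0:n}$, $L_{1:n}$ and the set of hits. On a given $\Gamma$, let $s\le n$ be the last miss, with $s=0$ if there is none. Then $j\notin S_s$ and $j\notin\{J_s,\dots,J_{n-1}\}$.

Flip the bit $\kappa_i(j)$ for all $s\le i\le n$. If $s\ge1$, $A_s=2$ and $j\le L_s$, then $\ell_s\ne L_s$, so one of the pads in the $s$th ciphertext was never read. In that case flip the $j$th bit of the earliest such pad too.

The set of flipped bits depends only on $\Gamma$, so this map is a measure-preserving involution. On $\Gamma$ it changes none of the first $n$ observations:

- Observations before round $s$ involve no flipped bit, since each pad enters at most one ciphertext.
- In round $s$, either no flipped bit appears or the two flips cancel.
- In rounds $s<i\le n$, both $b_i$ and $\kappa_i+\kappa_{i-1}$ are unchanged.

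Hence the strategy makes the same choices, and every $\mathcal F_n$-measurable subset of $\Gamma$ is invariant. Since $\kappa_n(j)$ is flipped, (4) follows.

**Step 3: every strategy misses often.** Put $\Phi_n=\gamma^{|S_n|}$ and $N_n=\{J_{n-1}\notin S_{n-1}\}$. The set $S_{n-1}$ is a function of $\xi$, $\omega_{\le n-2}$ and $L_{n-1}$, so it is independent of $J_{n-1}$. The probabilities $\mathbb P(J_{n-1}=j)$ decrease in $j$, and therefore
$$\mathbb P(N_n\mid S_{n-1})\ge\gamma^{-|S_{n-1}|}=1/\Phi_{n-1}.$$
By (4), on $N_n$ a hit has probability at most $1/2$ given $\mathcal F_{n-1}$. Hence
$$\mathbb E[\Phi_n;\text{ hit}]\le\mathbb E\Phi_{n-1}-\Big(1-\frac\gamma2\Big)\mathbb E[\Phi_{n-1};N_n]\le\mathbb E\Phi_{n-1}-\Big(1-\frac\gamma2\Big).$$
Since $L_n$ is independent of $\ell_n$,
$$\mathbb E[\Phi_n;\text{ miss}]\le\mathbb P(\text{round $n$ is a miss})+c\,\mathbb E\ell_n .$$

Let $M_n$ count the misses among the first $n$ rounds. The intervals $(i-\ell_i,i]$ are disjoint and consist of misses, so $\sum_{i\le n}\ell_i\le M_n$. Summing the last two displays over rounds and using $\Phi_n\ge1=\Phi_0$ gives
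$$\mathbb EM_n\ge\frac{(2-\gamma)n}{4}.$$

Put $x_n=\log(2Y_n(b_n))\ge\log\frac32$ and $g^*=\mathbb Ex_1$. A hit has $X_n\le x_n$, and a miss has $X_n\le0\le x_n-\log\frac32$. It follows that
$$G\le g^*-\frac{2-\gamma}4\log\frac32<g^* .$$

**Step 4: a competitor that sometimes exceeds $G$.** Choose $M>1$ and $\varepsilon>0$ with $(1-1/M)g^*>G+\varepsilon$. The competitor works in stages. Stage $k$ occupies rounds $n_{k-1}+1,\dots,n_k$, where $n_0=0$ and $n_k=\lceil M\gamma^{\ell}\rceil$. Here $\ell=\ell(k)\to\infty$ is taken large enough that $\gamma^\ell\ge k\,n_{k-1}$ and that the schedule below fits in the stage.

Holding cash, she pulls arm $2$ and then repeats the pattern $(3,\dots,3,2)$ of length $\ell$, at most $\lceil\gamma^\ell/\ell\rceil$ times. If a repetition ends in a round $u$ with $L_u=\ell$, she has read every pad in that ciphertext and learns $\kappa_u(1),\dots,\kappa_u(\ell)$. From then on, while the announced indices are at most $\ell$, she pulls the live arm, bets $\lambda=(0,1)$ and updates these $\ell$ bits from its message. In all other rounds she holds cash. Her log-increments are never negative.

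Consider the event that $L_u=\ell$ at the end of some scheduled repetition and that $J_i\le\ell$ for all $1\le i\le n_k$. Its probability is at least
$$(1-e^{-c})(1-\gamma^{-\ell})^{n_k}\longrightarrow(1-e^{-c})e^{-M}=:p>0 .$$
The schedule ends at a deterministic time $t_k\sim n_k/M$. On this event her wealth satisfies $\log\widetilde W_{n_k}\ge\sum_{t_k<i\le n_k}x_i$. By the ergodic theorem,
$$\liminf_k\ \mathbb P\big(\log\widetilde W_{n_k}\ge(G+\varepsilon)n_k\big)\ge p .$$

**Step 5: conclusion.** Let $W$ be the wealth of LARCH. Step 4 and Proposition 3.2 give
$$\liminf_k\frac1{n_k}\mathbb E\max\big(\log^+W_{n_k},\log^+\widetilde W_{n_k}\big)\ge G+p\varepsilon .$$
By Lemma B.4, no strategy dominates both $W$ and $\widetilde W$. Both belong to $\mathcal W_0$. ∎

### A.5 Proof of Theorem 4.1

Write $L=\log(1/\alpha)$.

**Part (i).** Let $x=\liminf\mathbb E\tilde\tau_\alpha/L$, which we may assume is finite. Fix $c>0$ and put $n=\lceil cL\rceil$. Average the strategy with cash, and pass in all rounds after $\tilde\tau_\alpha$. Markov's inequality and Lemma 5.1 give
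$$L\Big(1-\frac{\mathbb E\tilde\tau_\alpha}n\Big)-\log2\le L\,\mathbb P(\tilde\tau_\alpha\le n)-\log2\le G\,\mathbb E\tilde\tau_\alpha+\varepsilon n+2C_\varepsilon .$$
Dividing by $L$ and passing to a subsequence, we get $1-x/c\le Gx+\varepsilon c$. Let $\varepsilon\to0$ and then $c\to\infty$.

**Part (ii).** Almost surely $n^{-1}\log W_n\to G>0$, so $\tau_\alpha$ is finite and tends to infinity. Divide $\log W_{\tau_\alpha-1}<L\le\log W_{\tau_\alpha}$ by $\tau_\alpha$.

**Part (iii).** Fix $j$ and $\varepsilon>0$ with $g_j>2\varepsilon$. Put $Z_t=g_j-f_j\circ T^t$, so that $|Z_t|\le h:=2j$. We first show that
$$\sum_n\mathbb P\Big(\sum_{t<n}Z_t>\varepsilon n\Big)<\infty .\tag{5}$$
Estimates of this type are classical (cf. [20]), and the following argument suffices here.

Let $M=\lceil8h/\varepsilon\rceil$ and $q=\lfloor n/M\rfloor$. Split the first $Mq$ terms into $M$ consecutive blocks, and call a block *heavy* if its sum exceeds $\varepsilon q/2$. For $k>m_j$, the covariance inequality for bounded variables gives $|\mathrm{Cov}(Z_0,Z_k)|\le4h^2\,\mathrm{mix}(k-m_j)$. So a block sum has variance $O(q)$, and a block is heavy with probability $O(1/q)$.

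If at most two blocks are heavy, the whole sum is at most $\varepsilon n/2+2hq+Mh$, which is at most $\varepsilon n$ for large $n$. Otherwise two nonadjacent blocks are heavy. This has probability at most $M^2\big(O(q^{-2})+\mathrm{mix}(q-m_j)\big)$. Each $q$ arises from $M$ values of $n$, so (5) follows.

If $n\ge L/(g_j-2\varepsilon)$ and $C_jn^{4/5}\le\varepsilon n$, then (1) bounds $\mathbb P(\tau_\alpha>n)$ by $C_jn^{-2}$ plus the $n$th term of (5). Hence $\mathbb E\tau_\alpha\le L/(g_j-2\varepsilon)+O(1)$ as $\alpha\to0^+$. Let $\varepsilon\to0$, take the supremum over $j$, and combine with part (i). ∎

### A.6 Proof of Lemma 5.1

Choose $j$ with $g:=g_j\ge\max(0,G-\varepsilon/3)$, and write $m=m_j$. We turn the intermittent strategy into an ordinary one by filling its idle time.

Draw $s$ uniformly from $\{0,\dots,m-1\}$, independently of everything else. Whenever $t\equiv s\pmod m$ and round $t+1$ is passed, start $\sigma_j$. Run it for $m$ rounds, unless it is cut short by a round of $B$ or by the horizon. Hold cash in the remaining passed rounds. The intermittent strategy is not shown these extra observations, so its behavior is unchanged and does not depend on $s$.

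At most $N+1$ runs are cut short, and each loses at most $mj$. The completed runs start at the times $t\equiv s\pmod m$ in
$$\mathcal T=\big\{0\le t\le n-m:\ \{t+1,\dots,t+m\}\cap B=\varnothing\big\}.$$
Averaging over $s$ and using $R^{\sigma_j}/m\ge f_j$, we obtain
$$nG\ge V_n\ge\mathbb E\log W_n+\mathbb E\sum_{t\in\mathcal T}f_j\circ T^t-mj\,\mathbb E(N+1).$$

The set $\mathcal T$ is a union of at most $N+1$ intervals, and $|\mathcal T|\ge n-|B|-m(N+1)$. By the $L^1$ ergodic theorem, Lemma B.3 applies to the bounded variables $g-f_j\circ T^{i-1}$, with $\varepsilon/3$ in place of $\varepsilon$. It gives
$$\mathbb E\sum_{t\in\mathcal T}f_j\circ T^t\ge g\,\mathbb E|\mathcal T|-\frac{2\varepsilon n}3-C\,\mathbb E(N+1),$$
where $C$ does not depend on $n$ or on the strategy. Combining these bounds,
$$\mathbb E\log W_n\le(G-g)n+g\,\mathbb E|B|+\frac{2\varepsilon n}3+(mj+mg+C)\,\mathbb E(N+1).$$
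The lemma follows because $G-\varepsilon/3\le g\le G$. ∎

### A.7 Proof of Lemma 5.2

We use a greedy covering of the kind found in proofs of the ergodic theorem [21].

Put $\varepsilon=\delta(\overline G-\rho)/8$ and $c=-\log(1-e^{-\varepsilon})$, and let $H\ge n$. Since $\overline V_H\ge H\overline G$, shrinking a nearly optimal strategy by $\varepsilon$ gives an informed strategy with
$$X_i\ge-c\ \text{ on all inputs},\qquad\mathbb E\log W_H\ge H(\overline G-2\varepsilon).$$
Let it hold cash after round $H$. By (3), Lemma B.3 applies to the variables $X_i-\overline G\le D_i$. So there are a constant $C_1$, independent of $H$ and of the strategy, and a variable $\Delta\ge0$ with $\mathbb E\Delta\le2\varepsilon H$, such that
$$\sum_{i\in S}X_i\le\overline G|S|+\Delta+C_1N\tag{6}$$
whenever $S\subseteq\{1,\dots,H\}$ is a union of at most $N$ intervals. Set $C=\max(c,C_1)$. This constant does not depend on $n$.

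Call $t\in\{0,\dots,H-n\}$ *bad* if $\sum_{i=t+1}^{t+k}X_i<\rho k-C$ for some $1\le k\le n$. Take the first bad time $t_1$ and its smallest witness $k_1$. Then take the first bad time $t_2\ge t_1+k_1$, and continue in this way. We obtain disjoint intervals $(t_l,t_l+k_l]$, say $N$ of them, with union $S$. Each bad $t$ has $t+1\in S$.

The complement of $S$ in $\{1,\dots,H\}$ is a union of at most $N+1$ intervals. Applying (6) to it gives
$$\log W_H\le\big(\rho|S|-CN\big)+\overline G\,(H-|S|)+\Delta+C_1(N+1).$$
Since $C\ge C_1$, taking expectations yields $(\overline G-\rho)\,\mathbb E|S|\le4\varepsilon H+C_1$. The expected number of bad times is therefore at most $\delta H/2+C_1/(\overline G-\rho)$. For large $H$ this is at most $\delta(H-n+1)$, so some fixed $t$ is bad with probability at most $\delta$.

The play in rounds $t+1,\dots,t+n$ depends only on $\xi$, $Y_{\le t}$ and the observations made in those rounds. By stationarity, it defines an informed strategy with the required property. By Fubini's theorem, the seed can be fixed at a value for which the property still holds. ∎

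### A.8 Proof of Theorem 5.3

We know that $G\le\overline G$. Suppose that $G<\rho<\overline G$. Choose $\delta>0$ such that $\Lambda_n(c_n)\ge2\delta$ for infinitely many $n$, and take $C$ from Lemma 5.2. Fix such an $n$ with $c_n\le n$. Let $\pi(p)$ denote the strategy of Lemma 5.2 when it is told that the past is $p$.

**Step 1: the chance of a useful guess.** Let $\mathcal G$ be the set of pairs $(p,y)$ such that $\pi(p)$, run on the outcomes $y$, has log-wealth at least $\rho k-C$ after $k$ rounds for every $k\le n$. Then $\mu_n(\mathcal G)\ge1-\delta$.

Put $\phi(y)=\mathbb P\big((Y_{\le0},y)\in\mathcal G\big)$. In the definition of $\Lambda_n$, take $F^{\mathsf c}=\mathcal G\cap\{c_n\phi(y)<1\}$. This gives
$$2\delta\le\delta+\mathbb P\big(c_n\phi(Y_{1:n})\ge1\big)+\mathbb E\big[c_n\phi(Y_{1:n});\ c_n\phi(Y_{1:n})<1\big],$$
that is,
$$\mathbb E\min\{1,c_n\phi(Y_{1:n})\}\ge\delta .\tag{7}$$

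**Step 2: an intermittent strategy for $2n$ rounds.** Mark each $t\in\{0,\dots,n-1\}$ with probability $c_n/n$, and draw for each $t$ an invented past $P_t$ with the law of $Y_{\le0}$. All these draws are independent and form the seed.

Call $t$ *free* if round $t+1$ is not used by an attempt begun at an earlier time. If $t$ is free and marked, begin an *attempt* by running $\pi(P_t)$ from round $t+1$. End the attempt after $n$ rounds, or after the first $k$ at which its own gain in log-wealth is below $\rho k-C$. Pass in all other rounds.

Let $B$ be the set of rounds played. An attempt lasting $k$ rounds had gained at least $\rho(k-1)-C$ before its last round, so it gains at least $\rho k-(2C+\rho)$ in total. The expected number of attempts is at most $c_n$. Hence
$$\mathbb E\log W_{2n}\ge\rho\,\mathbb E|B|-(2C+\rho)c_n .\tag{8}$$

**Step 3: the strategy plays a positive fraction of the time.** Call an attempt begun at time $t$ *perfect* if $(P_t,Y_{t+1:t+n})\in\mathcal G$. Whether $t$ is free is determined by $Y$ and by the marks and invented pasts with index less than $t$. By this fact, stationarity and (7),
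$$\mathbb P(\text{a perfect attempt begins at }t)=\frac{c_n}n\,\mathbb E\big[\phi(Y_{t+1:t+n});\ t\text{ free}\big]\ge\frac{\delta-\mathbb P(t\text{ is not free})}n .$$
Attempts are disjoint, and a perfect one occupies $n$ rounds. Also, $t+1\in B$ whenever $t$ is not free. Multiplying by $n$ and summing over $t$ gives $\mathbb E|B|\ge\delta n-\mathbb E|B|$, so
$$\mathbb E|B|\ge\delta n/2 .\tag{9}$$

**Step 4: the contradiction.** The number of maximal intervals of $B$ is at most the number of attempts. Lemma 5.1 with horizon $2n$, together with (8) and (9), gives
$$(\rho-G)\frac{\delta n}2\le(\rho-G)\,\mathbb E|B|\le2\varepsilon n+C_\varepsilon(1+c_n)+(2C+\rho)c_n .$$
The constants $C$ and $C_\varepsilon$ do not depend on $n$, and $c_n=o(n)$. Divide by $n$, and let $n\to\infty$ along the chosen sequence. We obtain $(\rho-G)\delta/2\le2\varepsilon$ for every $\varepsilon>0$, which is impossible. ∎

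## Appendix B. Auxiliary Lemmas

**Lemma B.1 (A countable library).** For each $m$ there is a countable family $\mathcal S_m$ of deterministic $m$-round strategies, each with log-increments bounded below, that has the following property. Under any law of $Y_{1:m}$ for which $D_1,\dots,D_m$ are integrable, every deterministic $m$-round strategy $\pi$ satisfies $\mathbb ER^\pi\le\sup_{\sigma\in\mathcal S_m}\mathbb ER^\sigma$.

*Proof.* For each $i<m$, fix a countable algebra generating the Borel sets of $\mathcal Y^i$. Let $\mathcal S_m$ contain cash and all strategies whose decision rules take finitely many values, on sets from these algebras, and use portfolios with strictly positive rational coordinates. If all coordinates of $\lambda$ are at least $1/N$, then $\lambda^\top\mathbf e\ge\tilde\lambda^\top\mathbf e/N=1/N$. So the log-increments are bounded below.

Given $\pi$ and $\varepsilon\in(0,1)$, take an integer $N\ge(d+1)/\varepsilon$. Replace each portfolio coordinate $\lambda_j$ by $(\lfloor N(1-\varepsilon)\lambda_j\rfloor+1)/N$, and add the unused mass to coordinate $0$. The resulting strategy $\pi'$ has finite range, and $R^{\pi'}\ge R^\pi+m\log(1-\varepsilon)$.

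Approximate each decision rule of $\pi'$ by an algebra-measurable rule with values in the same finite set. We can make the two rules disagree with probability at most $\eta$ under the law of the observations of $\pi'$. The resulting $\sigma\in\mathcal S_m$ acts exactly as $\pi'$ does with probability at least $1-m\eta$. Both log-wealths lie in $[-m\log N,\sum_iD_i]$, so $\mathbb ER^\sigma\to\mathbb ER^{\pi'}$ as $\eta\to0$. Finally let $\varepsilon\to0$. ∎

Conditioning on the seed shows that $V_m=\sup_{\sigma\in\mathcal S_m}\mathbb ER^\sigma$.

**Lemma B.2 (Informed values).** Let $u_m=\sup_{\sigma\in\mathcal S_m}\mathbb E[R^\sigma\mid Y_{\le0}]\ge0$. Suppose that in rounds $t+1,\dots,t+m$ a player uses only $\xi$, $Y_{\le t}$ and her own observations from those rounds. Then
$$\mathbb E[X_{t+1}+\dots+X_{t+m}\mid\xi,Y_{\le t}]\le u_m\circ T^t\quad\text{almost surely.}$$
Moreover $\overline V_m=\mathbb Eu_m$, and this value is approached by informed strategies that use only finitely many past rounds.

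*Proof.* Given $(\xi,Y_{\le t})$, the player follows a deterministic $m$-round strategy. Apply Lemma B.1 to the regular conditional law of $Y_{t+1:t+m}$ given $Y_{\le t}$, and use stationarity. This proves the inequality, and hence $\overline V_m\le\mathbb Eu_m\le m\,\mathbb ED_1$.

By monotone convergence, there is a finite $\mathcal S\subseteq\mathcal S_m$ with $\mathbb E\max_{\sigma\in\mathcal S}\mathbb E[R^\sigma\mid Y_{\le0}]>\mathbb Eu_m-\varepsilon$. By $L^1$ martingale convergence, the same holds with $Y_{1-\ell:0}$ in place of $Y_{\le0}$ when $\ell$ is large. Playing a maximizing $\sigma$ is an informed strategy that uses $\ell$ past rounds and has value greater than $\mathbb Eu_m-\varepsilon$. ∎

**Lemma B.3 (Sums over few intervals).** Let $Z_i\le F_i$ for $i=1,\dots,n$, where the $F_i\ge0$ share an integrable law. Suppose that $\mathbb E(Z_{t+1}+\dots+Z_{t+w})^+\le\varepsilon w$ for $0\le t\le n-w$. Then there is $\Delta\ge0$ with $\mathbb E\Delta\le2\varepsilon n$ such that
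$$\sum_{i\in S}Z_i\le\Delta+CN$$
simultaneously for all $N$ and all unions $S\subseteq\{1,\dots,n\}$ of at most $N$ intervals. The constant $C$ depends only on $\varepsilon$, $w$ and the law of $F_1$.

*Proof.* Choose $h\ge0$ with $\mathbb E(F_1-h)^+\le\varepsilon$, and put
$$\Delta=\sum_{k=1}^{\lfloor n/w\rfloor}\Big(\sum_{i=(k-1)w+1}^{kw}Z_i\Big)^++\sum_{i=1}^n(F_i-h)^+ .$$
All but at most $2wN$ points of $S$ lie in blocks $((k-1)w,kw]$ contained in $S$. These blocks contribute at most the first sum. Each remaining point $i$ contributes at most $h+(F_i-h)^+$. So $C=2wh$ works. ∎

**Lemma B.4 (From domination to expectations).** If $W^\circ\in\mathcal W_0$ dominates $W^1,\dots,W^k\in\mathcal W_{\rm all}$, then
$$\limsup_n\frac1n\,\mathbb E\max_{i\le k}\log^+W_n^i\le G .$$

*Proof.* The variables $n^{-1}\big(\max_i\log^+W^i_n-\log^+W_n^\circ\big)^+$ tend to zero almost surely. They are bounded by the uniformly integrable averages $n^{-1}\sum_{t\le n}D_t$, so they also tend to zero in mean. Averaging $W^\circ$ with cash gives
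$$\mathbb E\log^+W_n^\circ\le\log2+\mathbb E\log\frac{1+W_n^\circ}2\le\log2+nG,$$
and the claim follows. ∎
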